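# The Sample Complexity of Learning Disjoint Passages in Partitioned Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many joint observations are needed to find the links between two groups of binary variables, when the partitioned ratio $P(X,Y)/(P(X)P(Y))$ is log-linear with at most $k$ disjoint links. Liu, Suzuki, Sugiyama and Fukumizu proved a polynomial bound for ratios bounded by a constant. We drop that condition. For link strengths between $\alpha$ and $\beta$, the minimax sample size is $(k/\kappa)^{\kappa}$, up to a polynomial in $k/\alpha$ and a logarithm of the dimension, where
$$\kappa=\frac{\log\alpha}{\log\max_{0\le t\le\beta}\tanh^2(t)\tanh(\beta-t)} .$$
In particular, when $\alpha$ is polynomially small in $k$, a polynomial guarantee exists if and only if $\beta$ is polynomially small too. The upper bound needs no incoherence condition, and its estimator runs in time polynomial in the size of the data. Both bounds come from one interpolation problem for absolutely convergent power series.

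## 1 Introduction

A Markov network (MN) over two groups of variables often has a complicated structure inside each group and only a few edges between them. Liu et al. (2016) proposed to learn these few edges without modelling the groups. They called this setting a partitioned Markov network (PMN), and fitted a sparse log-linear model to the *partitioned ratio* (PR), the joint distribution divided by the product of the two marginals. Their sample size is quadratic in the number $k$ of factors and logarithmic in the dimension.

That guarantee treats the range of the PR as a constant. However, the PR is a product of $k$ factors. With $k$ disjoint links of equal strength, it stays bounded only if the strength is $O(1/k)$.

Other work does not settle what happens for stronger links. Analyses of two-sample density ratio estimators also depend on the tails or regularity of the ratio (Liu et al., 2017; Kim et al., 2021). A PR model is an instance of inverse entropic optimal transport, where the support recovery bound of Andrade et al. (2024) is exponential in the $\ell_1$ norm of the parameter. Methods that learn the whole network, such as that of Klivans & Meka (2017), restrict the order of the interactions inside the groups.

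The closest lower bounds we know are those of Gangrade et al. (2020). They showed that detecting a sparse change between two Ising models can be as hard as learning one of them, and pointed out that the constants in density ratio analyses can hide this cost. Their exponential bounds use strongly coupled cliques. Their construction also chooses two distributions freely, whereas the denominator of a PR is determined by its numerator.

How far, then, can the bound on the ratio be relaxed? We answer this question for binary variables and disjoint links, assuming that the PR model is exactly correct and that no variable is nearly determined by the rest of its group. Suppose that the weakest link has strength polynomially small in $k$.

- A polynomial sample size suffices when all strengths are at most $k^{-c}$, for any $c>0$. The PR may then be as large as $\exp(\Omega(k^{1-c}))$.
- This range cannot be enlarged, whatever estimator is used.
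- For links of up to constant strength, the sample size is $k^{\Theta(\log k)}$, and we find the leading constant in the exponent.

The obstacle is that strong links can make two unlinked variables imitate a weak link. We describe the best imitation by a power series that is close to zero at one point and nearly constant at another. The smallest norm of such a series gives both the hard instances and the guarantee for our estimator.

Section 2 recalls the earlier guarantee and defines the model. Section 3 describes the distributions in the model and solves the interpolation problem. The estimator appears in Section 4 and the main theorem in Section 5. Section 6 gives two examples that mark the limits of the setting. The longer proofs are in the appendices.

## 2 Background and Preliminaries

Throughout, the two groups are $X,Y\in\{\pm1\}^m$, and every distribution is strictly positive.

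### 2.1 Background and Motivation

With its default features, the model of Liu et al. (2016) makes the logarithm of the PR a linear combination of products of two variables, plus a constant. Their Theorem 5 assumes that the model is correct and imposes four conditions: dependency, incoherence and smoothness of the likelihood, and boundedness of the ratio. If there are $k$ nonzero coefficients, each of modulus at least $\alpha$, it recovers them from
$$O\big((k^2+k\alpha^{-2})\log m\big)\tag{1}$$
samples. The hidden constant depends on all four conditions. We ask what replaces (1) when each coefficient is bounded but the ratio need not be.

### 2.2 Definitions

**Notations.** For a power series $h(w)=\sum_j h_jw^j$, put $\|h\|_1=\sum_j|h_j|$. This norm is submultiplicative and bounds $|h|$ on the closed unit disc. The $j$-th elementary symmetric polynomial is $\sigma_j$. We fix $\beta_0>0$ and $\eta\in(0,1)$. The letters $C,c$ denote positive constants that depend only on these two numbers and may change from line to line.

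**The model.** A *passage* in the sense of Liu et al. is a subgraph that meets both groups and contains every edge between its two sides. When the inter-group edges form a matching, the passages are exactly these edges.

**Definition 1 (Disjoint passages).** $P$ has *disjoint passages* $S$ if $S\subseteq[m]\times[m]$ is a matching and, for some $\theta_e\neq0$ and a constant $N$,
$$\frac{P(x,y)}{P(x)P(y)}=\frac1N\exp\Big(\sum_{e=(u,v)\in S}\theta_e\,x_uy_v\Big).\tag{2}$$

The set $S$ is then the set of inter-group edges of the minimal MN of $P$.

**Definition 2 (Nondegeneracy).** $P$ is *$\eta$-nondegenerate* if $|\mathbb E[X_u\mid X_{\setminus u}]|\le\eta$ and $|\mathbb E[Y_v\mid Y_{\setminus v}]|\le\eta$ for all $u,v$.

Some condition of this kind is needed. Otherwise one variable could be an almost exact copy of another, and no sample size would reveal which of the two carries a passage. The condition does not limit the degree or the order of the interactions inside a group.

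**Definition 3 (Sample complexity).** For $0<\alpha\le\beta\le\beta_0$, let $\mathcal P$ be the class of $\eta$-nondegenerate distributions with at most $k$ disjoint passages and $\alpha\le|\theta_e|\le\beta$ for all $e\in S$. Let $n^*$ be the least $n$ for which some estimator, given $n$ i.i.d. samples from any $P\in\mathcal P$, returns $S$ with probability at least $2/3$.

We write $\rho=\tanh\beta$, and for $e=(u,v)\in S$ we write $\rho_e=\tanh\theta_e$ and $W_e=X_uY_v$. For $T\subseteq S$, the symbols $\rho_T$, $W_T$, $X_T$, $Y_T$ denote products over $T$; for example, $X_T=\prod_{(u,v)\in T}X_u$. The vectors of endpoints of $S$ are $X_\partial$ and $Y_\partial$.

## 3 Rigidity of the Factorization over Passages

We first find the distributions that satisfy (2). We then ask how closely an unlinked pair can resemble a passage.

### 3.1 Basic Properties

Although (2) appears to leave the marginals free, it fixes the law of the endpoints.

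**Proposition 1.** $P$ satisfies (2) if and only if
$$P(x,y)=P(x\mid x_\partial)\,P(y\mid y_\partial)\prod_{e=(u,v)\in S}\frac{1+\rho_ex_uy_v}{4}.\tag{3}$$
In that case $X_\partial$ and $Y_\partial$ are each uniform, and the $W_e$ are independent with means $\rho_e$. The vector $W$ is independent of $X$, and it is also independent of $Y$.

The other variables of a group may depend on its endpoints in any way. Their correlations across the partition follow the noise stability formula of Boolean Fourier analysis (Witsenhausen, 1975; O'Donnell, 2014).

**Proposition 2.** Let $P\in\mathcal P$, fix a pair $(u,v)$, and put $c_T=\mathbb E[X_uX_T]\,\mathbb E[Y_vY_T]$. Then
$$\mathbb E[X_uY_v\mid W]=\sum_{T\subseteq S}c_TW_T .\tag{4}$$
If $(u,v)=e\in S$, then $c_{\{e\}}=1$ and all other $c_T$ vanish. If $(u,v)\notin S$, then $\sum_T|c_T|\le\eta$.

Both propositions are proved in Appendix A.

### 3.2 Reduction to an Interpolation Problem

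Suppose that the passages in $A\subseteq S$ are already known. We define the *profile* of a pair $(u,v)\notin A$, and its coefficients $b_j$, by
$$s(w)=\sum_{T\subseteq S}c_T\,\rho_T\,(w/\rho)^{|T\cap A|}=\sum_{j\ge0}b_j(w-\rho)^j .\tag{5}$$
This is the value that $\mathbb E[X_uY_v]$ would take if the correlations of the passages in $A$ were multiplied by $w/\rho$. The actual value is $b_0=s(\rho)$.

The following informal count explains the exponent. For a passage, the profile is constant and $X_u$ is orthogonal to every $X_T$ with $T\subseteq A$. Checking this orthogonality up to degree $j$ costs about $k^{j/2}$ samples, while checking $b_j=0$ costs about $k^j$. To escape detection by $k^r$ samples when $A=S$, an unlinked pair therefore needs a profile that vanishes through order $2r$ at $0$ and is constant through order $r$ at $\rho$. By Proposition 2, its profile also has norm at most one.

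The next theorem shows how large the correlation of such a pair can be. Define
$$B(w)=w^2\,\frac{\rho-w}{1-\rho w},\qquad \Lambda=\max_{0\le w\le\rho}B(w)=\max_{0\le t\le\beta}\tanh^2(t)\tanh(\beta-t).$$
Note that $\rho^3/8\le\Lambda\le\rho^3$.

**Theorem 1.** There is a constant $C_1\ge1$, depending only on $\beta_0$, such that the following holds for every integer $r\ge1$.

(a) Suppose that $h$ is analytic near the closed unit disc and
$$h(w)=O(w^{2r+1})\ \text{ at }0,\qquad h(w)=1+O\big((w-\rho)^{r+1}\big)\ \text{ at }\rho.\tag{6}$$
Then $\|h\|_1\ge\Lambda^{-r}/C_1$.

(b) The function $h^*(w)=\int_0^wB^r\big/\int_0^\rho B^r$ satisfies (6). Moreover, $\|h^*\|_1\le C_1\Lambda^{-r-1}$, and
$$|h^*(t)-1|\le C_1^r\Lambda^{-r-1}|t-\rho|^r\qquad\text{for }t\in[-1,1].$$

The proof is in Appendix B. It borrows a device of Szehr & Zarouf (2021): multiplying a power of a Blaschke factor by $1-w^2$ suppresses its largest Fourier coefficients. Minimax problems have been reduced to extremal problems in this norm before, for example in population recovery (Polyanskiy et al., 2017).

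## 4 Estimating Passages from Samples

Our estimator scans the pairs in decreasing order of correlation, as the algorithm of Chow & Liu (1968) does. It accepts a pair if it passes two tests against the set $A$ of pairs accepted so far.

The first test concerns the profile near $0$. Let $Z$ be the vector with entries $X_uX_T$, for $T\subseteq A$ with $|T|\le2r$, and put
$$L=\|\mathbb EZ\|_2^2 .$$
From a block of $2\ell$ samples, we estimate $L$ by the inner product $\hat L$ of the averages of $Z$ over the two halves of the block. This is a standard way to estimate a squared norm with far fewer samples than dimensions (Bickel & Ritov, 1988; Kong & Valiant, 2018).

The second test concerns the profile near $\rho$. For $|a|\le\rho$, let
$$\xi_e(a)=\frac{a\,(W_e-a)}{\rho\,(1-a^2)} .$$
We have $\mathbb E\,\xi_e(\rho_e)=0$ and $\mathbb E[W_e\xi_e(\rho_e)]=\rho_e/\rho$. Hence (4) and the independence of the $W_e$ give
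$$s(\rho+z)=\mathbb E\Big[X_uY_v\prod_{e\in A}\big(1+z\,\xi_e(\rho_e)\big)\Big].\tag{7}$$
Given estimates $\hat\rho_e$, we therefore estimate $b_j$ by the block average $\hat b_j$ of $X_uY_v\,\sigma_j\big((\xi_e(\hat\rho_e))_{e\in A}\big)$.

With an order $r$ and a tolerance $\varepsilon$, the procedure is:

1. From a first batch of samples, compute the average $\hat R_{uv}$ of $X_uY_v$ for every pair. Let $\hat\rho_{uv}$ be $\hat R_{uv}$ clipped to $[-\rho,\rho]$.
2. List the pairs with $|\hat R_{uv}|\ge\frac12\tanh\alpha$ in decreasing order of $|\hat R_{uv}|$. Set $A=\emptyset$, and split a second batch into blocks of size $2\ell$.
3. For each listed pair in turn, compute the medians of $\hat L,\hat b_1,\dots,\hat b_r$ over the blocks. Add the pair to $A$ if the first median is at most $\varepsilon^2$ and the others have modulus at most $\varepsilon$.
4. Return $A$.

The vector $Z$ is never formed. For samples $x$ and $x'$, the required inner product is $x_ux'_u\sum_{j\le2r}\sigma_j\big((x_ax'_a)_{(a,a')\in A}\big)$. The $\sigma_j$ are found by multiplying out a univariate polynomial, so the procedure uses $\mathrm{poly}(n,m,r)$ arithmetic operations.

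## 5 Limits of High-dimensional Structure Recovery

Our main result shows that this estimator attains the optimal exponent.

**Theorem 2.** Let $m\ge k\ge2$, $0<\alpha\le\beta\le\beta_0$ and $\alpha\le1/2$. Put
$$\kappa=\max\Big\{1,\ \frac{\log(1/\alpha)}{\log(1/\Lambda)}\Big\},$$
and suppose that $\kappa\le k$. Then, for a constant $C$ depending only on $\beta_0$ and $\eta$,
$$\Big(\frac\alpha k\Big)^{C}\Big(\frac k\kappa\Big)^{\kappa}\ \le\ n^*\ \le\ \Big(\frac k\alpha\Big)^{C}\Big(\frac k\kappa\Big)^{\kappa}\log m .$$
The upper bound is attained by the estimator of Section 4. The lower bound holds even if $k-1$ passages and their coefficients are given, and only one specified pair remains to be decided.

The upper bound is proved in Appendix C and the lower bound in Appendix D. The hard instances use random nuisance functions, as is usual in lower bounds for conditional independence testing (Canonne et al., 2018; Shah & Peters, 2020). Here these functions are built from mixed $p$-spin Gaussian fields (see Panchenko, 2013), with cross-covariance proportional to $h^*$.

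**Corollary 1.** Let $k\to\infty$ with $k\le m\le k^{O(1)}$, and fix $a>0$.

(a) For fixed $\alpha\le1/2$ and $\beta$, we have $n^*=k^{\kappa+O(1)}$. For large $k$, the $O(1)$ term is bounded independently of $\alpha$.

(b) For $\alpha=k^{-a}$ and fixed $\beta$,
$$\log n^*=(1+o(1))\,\frac{a\,(\log k)^2}{\log(1/\Lambda)} .$$

(c) For $\alpha=k^{-a}$ and $\beta=\beta(k)\in[\alpha,\beta_0]$, the number $n^*$ is bounded by a polynomial in $k$ if and only if $\beta\le k^{-a'}$ for some $a'>0$ and all large $k$.

*Proof.* Part (a) is immediate. In (b) and (c) we have $\kappa=O(\log k)$, so $\log n^*=(1-o(1))\kappa\log k+O(\log k)$. This gives (b). It also shows that $n^*$ is polynomial exactly when $\kappa$ is bounded, which gives (c) because $\rho^3/8\le\Lambda\le\rho^3$. ∎

By (a), the bound (1) cannot be extended to $\mathcal P$ by raising the power of $k$, even with a constant that depends arbitrarily on $\alpha$. The exponent also grows quickly with the strength of the links: $\Lambda\sim4\beta^3/27$ as $\beta\to0$, while $\log(1/\Lambda)\sim4\sqrt2\exp(-\beta)$ as $\beta\to\infty$. It does not depend on $\eta$. The hard instances have marginals within a factor $1\pm\eta$ of uniform, for any fixed $\eta$.

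The difficulty does not come from an ill-conditioned likelihood. Let $\Gamma$ be the covariance matrix under $P$ of all products of two variables. This is the population Hessian of the objective of Liu et al. at the true parameter.

**Proposition 3.** If $\tanh\beta\le1/2$, then every $P\in\mathcal P$ satisfies
$$\Gamma_{SS}\succeq\tfrac34I,\qquad \max_{t\notin S}\sum_{e\in S}\big|(\Gamma_{tS}\Gamma_{SS}^{-1})_e\big|\le\eta .$$

The proof is in Appendix E. For such $\beta$, the population forms of their dependency and incoherence conditions hold on the whole class. Their smoothness constants are polynomial in $m$, because the features are bounded, and we may take $m=k$. The only constants that are not polynomial are those bounding the ratio.

## 6 Examples

### 6.1 A PMN That Does Not Factorize over Passages

We have assumed (2) directly, because it does not follow from the Markov property. Consider the Ising chain $X_1-Y_1-Y_2-X_2$ with no external field and correlation $\rho$ on each edge. Its only passages are $\{X_1,Y_1\}$ and $\{X_2,Y_2\}$, but
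$$\frac{P(x,y)}{P(x)P(y)}=\frac{(1+\rho x_1y_1)(1+\rho x_2y_2)}{1+\rho^3x_1x_2}.$$
The logarithm has a nonzero $x_1x_2$ term, which belongs to no passage. Thus Theorem 4 of Liu et al. (2016), which says that the PR of every PMN factorizes over passages, does not hold as stated. Their recovery theorem assumes a correct model, so this example does not affect it.

### 6.2 Overlapping Passages

The lower bound of Theorem 2 applies to every class containing $\mathcal P$. The upper bound does not extend to all sparse pairwise PRs of bounded degree.

**Proposition 4.** There are absolute constants $0<\alpha_1<\beta_1$, $\eta_1<1$ and $c_1>0$ with the following property. Consider the $\eta_1$-nondegenerate distributions whose log PR is a constant plus a linear combination of at most $k$ products of two variables, within or across groups. Require the coefficients to have modulus in $[\alpha_1,\beta_1]$, and each variable to have at most three neighbours in the other group. For large $k$ and $m\ge k$, recovering the inter-group edges with probability $2/3$ on this class needs at least $\exp(c_1\sqrt k)$ samples.

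The proof is in Appendix F. We leave open the case of two neighbours, as well as the exact polynomial factors and the exact dependence on $m$ in Theorem 2.

## References

Andrade, F., Peyré, G., and Poon, C. Sparsistency for inverse optimal transport. *ICLR*, 2024. arXiv:2310.05461.

Bickel, P. J. and Ritov, Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 1988.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. Testing conditional independence of discrete distributions. *STOC*, 2018.

Chow, C. K. and Liu, C. N. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

Gangrade, A., Nazer, B., and Saligrama, V. Limits on testing structural changes in Ising models. *NeurIPS*, 2020. arXiv:2011.03678.

Kim, B., Liu, S., and Kolar, M. Two-sample inference for high-dimensional Markov networks. *Journal of the Royal Statistical Society B*, 83, 2021.

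Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. *FOCS*, 2017.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Liu, S., Suzuki, T., Sugiyama, M., and Fukumizu, K. Structure learning of partitioned Markov networks. *ICML*, 2016. arXiv:1504.00624.

Liu, S., Suzuki, T., Relator, R., Sese, J., Sugiyama, M., and Fukumizu, K. Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics*, 45, 2017.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182, 2015.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Panchenko, D. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

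Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

Stein, E. M. *Harmonic Analysis*. Princeton University Press, 1993.

Szehr, O. and Zarouf, R. Explicit counterexamples to Schäffer's conjecture. *Journal de Mathématiques Pures et Appliquées*, 146, 2021.

Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

## A Proofs of Propositions 1 and 2

*Proposition 1.* The right side of (2) equals $K\prod_{e=(u,v)\in S}(1+\rho_ex_uy_v)$ for a constant $K$. A PR has mean one under $P(y)$ for every $x$, so
$$K\sum_{T\subseteq S}\rho_T\,x_T\,\mathbb E[Y_T]=1\qquad\text{for all }x.$$
Since $S$ is a matching, the monomials $x_T$ are linearly independent. Hence $K=1$ and $\mathbb E[Y_T]=0$ for $T\ne\emptyset$. Thus $Y_\partial$ is uniform, and by symmetry so is $X_\partial$. Multiplying (2) by $P(x)P(y)$ gives (3).

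Conversely, under (3) both endpoint vectors are uniform, and dividing by the marginals gives (2). Finally, (3) gives $P(y_\partial\mid x)=\prod_e(1+\rho_ex_uy_v)/2$. So, given $X$, the $W_e$ are independent with means $\rho_e$. The same holds given $Y$. ∎

*Proposition 2.* Let $f(X_\partial)=\mathbb E[X_u\mid X_\partial]$ and $g(Y_\partial)=\mathbb E[Y_v\mid Y_\partial]$. Their Fourier coefficients are $\mathbb E[X_uX_T]$ and $\mathbb E[Y_vY_T]$. By (3),
$$\mathbb E[X_uY_v\mid X_\partial,Y_\partial]=f(X_\partial)g(Y_\partial).$$
Expand both functions, substitute $Y_T=X_TW_T$, and average over $X_\partial$, which is uniform and independent of $W$. This gives (4).

The claim for $(u,v)\in S$ is immediate. If $u$ and $v$ are endpoints of different passages, all $c_T$ vanish. In the remaining case one of them, say $u$, is not an endpoint. Then $|f|\le\eta$ by nondegeneracy, and Cauchy–Schwarz and Parseval give $\sum_T|c_T|\le\|f\|_{L^2}\|g\|_{L^2}\le\eta$. ∎

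## B Proof of Theorem 1

Let $J=\int_0^\rho B(t)^r\,dt$. We first show that
$$c\,\rho\Lambda^r r^{-1/2}\le J\le C\rho\Lambda^r r^{-1/2}.\tag{8}$$
Write $B(\rho x)=\rho^3g(x)$, where $g(x)=x^2(1-x)/(1-\rho^2x)$. On $(0,1)$,
$$(\log g)''=-\frac2{x^2}-\frac1{(1-x)^2}+\frac1{(\rho^{-2}-x)^2}\le-2 .$$
Hence $g(x)\le g(x^*)\exp(-(x-x^*)^2)$, where $x^*$ is the maximizer. This gives the upper bound in (8).

Since $g(1/2)\ge1/8$ and $g(x)\le Cx^2(1-x)$, the point $x^*$ lies in $[c,1-c]$. On $[c/2,1-c/2]$ we have $(\log g)''\ge-C$, so $g(x)\ge g(x^*)\exp(-C(x-x^*)^2)$ there. This gives the lower bound.

*Part (b).* The derivative $B^r/J$ of $h^*$ has zeros of order $2r$ at $0$ and of order $r$ at $\rho$, so (6) holds. Since $|B|=1$ on the unit circle, the Taylor coefficients of $B^r$ have sum of squares one. Those of index below $2r$ vanish. By Cauchy–Schwarz, (8) and $\Lambda\le\rho$,
$$\|h^*\|_1\le\frac1J\Big(\sum_{j\ge2r}\frac1{(j+1)^2}\Big)^{1/2}\le\frac1{J\sqrt{2r}}\le C\Lambda^{-r-1}.$$
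On $[-1,1]$ we have $|B(t)|\le|t-\rho|/(1-\rho)$. Therefore $|h^*(t)-1|\le2J^{-1}(1-\rho)^{-r}|t-\rho|^r$, and (8) gives the last claim.

*Part (a).* We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2). Let $\Phi$ be real and smooth on an interval $I$, with $|\Phi^{(p)}|\ge\lambda$ on $I$. Suppose that $p=2$, or that $p=1$ and $\Phi'$ is monotone. Then, for smooth $a$ and an absolute constant $C$,
$$\Big|\int_I\mathrm e^{i\Phi}a\Big|\le C\lambda^{-1/p}\Big(\sup_I|a|+\int_I|a'|\Big).$$

By (6), the function $h'/B^r$ is analytic near the closed disc. For $0<t<\rho$, Cauchy's formula gives
$$(1-t^2)\frac{h'(t)}{B(t)^r}=\sum_{j\ge1}jh_jI_j,\qquad I_j=\frac1{2\pi i}\oint_{|w|=1}\frac{w^{j-1}(1-w^2)}{B(w)^r(w-t)}\,dw.\tag{9}$$
On the circle, write $B(\mathrm e^{i\varphi})=-\mathrm e^{i\psi(\varphi)}$. Then
$$\psi'=2+\frac{1-\rho^2}{1-2\rho\cos\varphi+\rho^2}\le C,\qquad \psi''=-\frac{2\rho(1-\rho^2)\sin\varphi}{(1-2\rho\cos\varphi+\rho^2)^2},$$
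so $|\psi''|\ge c\rho|\sin\varphi|$. Put $\Phi=j\varphi-r\psi$ and $a=(1-t\mathrm e^{-i\varphi})^{-1}$. Then $|a|+|a'|\le C$, and
$$|I_j|=\frac1\pi\Big|\int_{-\pi}^{\pi}\mathrm e^{i\Phi}\,a\,\sin\varphi\,d\varphi\Big| .$$

We treat $[0,\pi]$; the other half is handled in the same way. Write $\sin\varphi=\int_0^1\mathbf 1\{\sin\varphi>y\}\,dy$. On the interval $\{\sin\varphi>y\}$ we have $|\Phi''|\ge cr\rho y$. The case $p=2$ of the lemma therefore gives
$$|I_j|\le C\int_0^1(r\rho y)^{-1/2}\,dy\le C(r\rho)^{-1/2}.$$
We use this bound when $j<2r\max\psi'$. For larger $j$, the derivative $\Phi'$ is at least $j/2$ and is monotone on each half. The case $p=1$ then gives $|I_j|\le C/j$.

In both ranges, $j|I_j|\le C\sqrt{r/\rho}$. By (9), $|h'(t)|\le C\sqrt{r/\rho}\,\|h\|_1B(t)^r$. Integrating and using (8), we obtain
$$1=h(\rho)-h(0)\le C\sqrt{r/\rho}\;J\,\|h\|_1\le C\Lambda^r\|h\|_1 .\qquad∎$$

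## C Proof of the Upper Bound in Theorem 2

**Parameters.** Put $\gamma=(1-\eta)/4$ and $\alpha'=\tanh\alpha$, so that $\alpha/2\le\alpha'\le\rho$. Let $r$ be the least positive integer with
$$C_1\Lambda^r<\gamma\alpha'/4 .\tag{10}$$
Since $\Lambda^\kappa\le\alpha$ and $\Lambda\le\tanh^3\beta_0<1$, we have $r\le\kappa+C$. We also have $\exp(\kappa)\le\alpha^{-C}$. For a small constant $c_2\le1$ and a large constant $C_2\ge1$, set
$$\varepsilon=2^{-r-4}\gamma\alpha',\qquad \delta=\frac{c_2\,\varepsilon(1-\rho)^r}{k},\qquad V=\Big(\frac k\kappa\Big)^r\exp(C_2\kappa),\qquad \ell=\Big\lceil\frac{16V}{\varepsilon^4}\Big\rceil .$$
The first batch has $\lceil C(\rho\delta)^{-2}\log m\rceil$ samples. The second has an odd number of blocks, of order $\log(mr)$ with a large constant. The total is at most $(k/\alpha)^C(k/\kappa)^\kappa\log m$.

**The first batch.** By Hoeffding's inequality, with probability at least $5/6$ every $\hat R_{uv}$ is within $\rho\delta\le\gamma\alpha'/4$ of $\mathbb E[X_uY_v]$. Fix a first batch with this property. Then every passage is listed, and every listed pair has $|\mathbb E[X_uY_v]|\ge\alpha'/4$.

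For a listed pair, let $A_{uv}$ be the set of passages that precede it in the list. This set does not depend on the second batch.

**Lemma 1.** Compute the statistics of each listed pair with $A=A_{uv}$. With probability at least $5/6$, for all listed pairs, the median of $\hat L$ is within $\varepsilon^2$ of $L$ and the median of $\hat b_j$ is within $\varepsilon$ of $b_j$ for $1\le j\le r$.

*Proof.* It suffices to show that each statistic has the stated accuracy on a single block with probability at least $3/4$. Hoeffding's inequality for the medians and a union bound over at most $m^2(r+1)$ statistics then finish the proof. Put $\lambda=\kappa/k\le1$.

*The statistic $\hat L$.* The dimension of $Z$ is at most
$$\sum_{j\le2r}\binom kj\le\lambda^{-2r}(1+\lambda)^k\le V^2 .$$
Since $X_u^2=1$ and $X_\partial$ is uniform, $\mathbb E[ZZ^\top]=I$. Hence the mean $\mu$ and covariance $K$ of $Z$ satisfy $\|\mu\|_2\le1$ and $K\preceq I$. The statistic $\hat L$ is unbiased, with variance
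$$\frac{2\mu^\top K\mu}{\ell}+\frac{\operatorname{tr}K^2}{\ell^2}\le\frac2\ell+\frac{V^2}{\ell^2}\le\frac{\varepsilon^4}4 .$$
Chebyshev's inequality gives the claim.

*The bias of $\hat b_j$.* Write $\hat\xi_e=\xi_e(\hat\rho_e)$. These variables are independent. On $[-\rho,\rho]$, the map $a\mapsto\xi_e(a)$ is bounded by $C$ and has Lipschitz constant at most $C/\rho$. Therefore
$$|\hat\xi_e|\le C,\qquad|\hat\xi_e-\xi_e(\rho_e)|\le C\delta,\qquad|\mathbb E\hat\xi_e|\le C\delta .$$
By (4), the right side of (7) is a sum over $T$ of $c_T$ times a product of at most $k$ expectations. Each expectation equals $1$, $\rho_e$ or $\rho_e(\rho+z)/\rho$, so it has modulus at most one when $|z|=1-\rho$.

Replacing $\xi_e(\rho_e)$ by $\hat\xi_e$ changes each expectation by at most $C\delta$. Since $\sum_T|c_T|\le1$ and $k\delta\le1$, the sum changes by at most $(1+C\delta)^k-1\le Ck\delta$ on this circle. Cauchy's estimate gives
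$$|\mathbb E\hat b_j-b_j|\le Ck\delta(1-\rho)^{-j}\le\varepsilon/2$$
when $c_2$ is small enough.

*The variance of $\hat b_j$.* By Parseval's identity on the circle $|z|^2=\lambda$,
$$\sum_j\lambda^j\,\mathbb E\,\sigma_j(\hat\xi)^2\le\max_{|z|^2=\lambda}\prod_{e\in A}\mathbb E|1+z\hat\xi_e|^2\le(1+C\delta+C\lambda)^k\le\exp(C_2\kappa)$$
when $C_2$ is large enough. Hence $\operatorname{Var}\hat b_j\le V/\ell\le\varepsilon^2/16$ for $j\le r$. By Chebyshev's inequality, $\hat b_j$ is within $\varepsilon/2$ of its mean with probability at least $3/4$. ∎

**Correctness.** Assume the event of Lemma 1. We show by induction along the list that every decision is correct. When $(u,v)$ is examined, the induction hypothesis gives $A=A_{uv}$.

If $(u,v)\in S$, then $L=0$ and the profile is constant, so the pair is accepted.

Suppose that $(u,v)\notin S$ is accepted. Then $L\le2\varepsilon^2$ and $|b_j|\le2\varepsilon$ for $1\le j\le r$. Recall that $|b_0|\ge\alpha'/4$, so $\delta\le\gamma|b_0|$.

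Split the profile (5) as $s=p+q$, where $p$ collects the terms with $T\subseteq A$. Proposition 2 gives $\|p\|_1\le1$. Each $e\in S\setminus A$ comes later in the list, so $|\rho_e|\le|b_0|+2\delta$. Every term of $q$ contains such a factor $\rho_e$. Hence
$$\|q\|_1\le\eta\,(|b_0|+2\delta)\le(1-2\gamma)|b_0| .$$

Let $p_0$ be the part of $p$ of degree at most $2r$, and let $\tau(w)=\sum_{j=1}^rb_j(w-\rho)^j$. By Cauchy–Schwarz, $\|p_0\|_1\le\sqrt L$. Thus
$$\|p_0\|_1+\|\tau\|_1\le\sqrt2\,\varepsilon+2\varepsilon\sum_{j=1}^r2^j\le2^{r+2}\varepsilon\le\gamma|b_0| .$$
Put $\tilde q=q+p_0-\tau$, so that $\|\tilde q\|_1\le(1-\gamma)|b_0|$. Define
$$h=\frac{p-p_0}{b_0-\tilde q},\qquad\text{so that}\qquad h-1=\frac{s-\tau-b_0}{b_0-\tilde q}.$$
The denominator has no zero in the closed unit disc, and the two numerators show that $h$ satisfies (6). Expanding $1/(b_0-\tilde q)$ as a geometric series gives $\|h\|_1\le1/(\gamma|b_0|)$.

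Theorem 1(a) and (10) now give $|b_0|\le C_1\Lambda^r/\gamma<\alpha'/4$, a contradiction. The estimator therefore returns $S$ with probability at least $2/3$. ∎

## D Proof of the Lower Bound in Theorem 2

**Parameters.** Let $r$ be the largest integer with $\pi C_1\alpha\eta^{-2}\Lambda^{-r-1}\le1$. Then $\kappa-C\le r\le\kappa$. If $r<1$, then $\kappa\le C$, and the bound follows from $n^*\ge1$. Assume therefore that $r\ge1$, and put
$$\omega=\sin\frac{\pi\tanh\alpha}{2\eta^2}\le\frac{\Lambda^{r+1}}{2C_1},\qquad H=\omega h^*=\sum_{j>2r}H_jw^j .$$
The argument of the sine is at most $1/2$. The $H_j$ are real, and Theorem 1(b) gives
$$\|H\|_1\le\tfrac12,\qquad|H(t)-\omega|\le C_1^r|t-\rho|^r\quad\text{on }[-1,1].\tag{11}$$

Let $d=k-1$. Under both hypotheses below, the pairs $(X_i,Y_i)$ with $i\le d$ are independent, with uniform marginals and correlation $\rho$. Write $\bar X,\bar Y\in\{\pm1\}^d$ for these coordinates. The coordinates beyond $k$ are independent uniform signs. The remaining pair is
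$$X_k=\zeta\operatorname{sign}(U),\qquad Y_k=\zeta'\operatorname{sign}(U'),\tag{12}$$
where $\zeta,\zeta'$ are signs of mean $\eta$, independent of each other and of everything else. The hypotheses differ only in the law of $(U,U')$.

**A true passage.** Under $Q$, the pair $(U,U')$ is standard bivariate normal with correlation $\omega$, independent of $(\bar X,\bar Y)$. Then $X_k$ and $Y_k$ are uniform, and
$$\mathbb E[X_kY_k]=\eta^2\cdot\frac2\pi\arcsin\omega=\tanh\alpha .$$
Thus $Q\in\mathcal P$, and $(k,k)$ is a passage of strength $\alpha$.

**An imitation.** Let $G_j\in(\mathbb R^d)^{\otimes j}$ be independent tensors with independent standard normal entries. Define
$$F(x)=\sum_j\sqrt{\frac{|H_j|}{d^j}}\,\langle G_j,x^{\otimes j}\rangle,\qquad F'(y)=\sum_j\operatorname{sign}(H_j)\sqrt{\frac{|H_j|}{d^j}}\,\langle G_j,y^{\otimes j}\rangle .$$
Both series converge almost surely and in $L^2$ on $\{\pm1\}^d$. With $t=\langle x,y\rangle/d$,
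$$\mathbb E[F(x)F'(y)]=H(t),\qquad\mathbb E[F(x)F(y)]=\mathbb E[F'(x)F'(y)]=\sum_j|H_j|t^j .\tag{13}$$
For fixed $G=(G_j)_j$, define $P_G$ by $U=F(\bar X)+\nu$ and $U'=F'(\bar Y)+\nu'$. Here $\nu,\nu'$ are independent centred normal variables of variance $1-\|H\|_1\ge1/2$, drawn afresh for each sample.

The distribution $P_G$ has the form (3), with passages $(i,i)$ for $i\le d$ only. It satisfies $P_G(x_k\mid\bar x)\in[\frac{1-\eta}2,\frac{1+\eta}2]$. Hence the odds of any coordinate of $X$, given the others, lie between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. The same holds for $Y$. Thus $P_G\in\mathcal P$ for almost every $G$.

**Comparing the hypotheses.** Condition on $(\bar X,\bar Y)$ in all $n$ samples. These variables have the same law under $Q^{\otimes n}$ and under the mixture $\mathbb E_GP_G^{\otimes n}$. Given them, the $2n$ values of $U$ and $U'$ form a centred Gaussian vector under either law. Call the two covariance matrices $\Sigma_0$ and $\Sigma$, and put $\Delta=\Sigma-\Sigma_0$.

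Both matrices have unit diagonal and dominate $I/2$. The sum of the two Kullback–Leibler divergences between these Gaussian laws is
$$\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}\Delta\Sigma^{-1}\Delta\big)\le2\|\Delta\|_F^2 .$$
The observations are obtained from the Gaussian vector by the same randomized map (12) in both cases. Pinsker's inequality therefore gives
$$\mathrm{TV}\big(Q^{\otimes n},\mathbb E_GP_G^{\otimes n}\big)\le\mathbb E\|\Delta\|_F\le\big(\mathbb E\|\Delta\|_F^2\big)^{1/2}.\tag{14}$$

If $t$ is an average of $d$ independent signs, integrating Hoeffding's tail bound gives $\mathbb E|t-\mathbb Et|^{2j}\le(Cj/d)^j$. The off-diagonal entries of $\Delta$ are of two kinds.

- There are $2n$ entries within a sample. Each equals $H(t)-\omega$, where $t=\langle\bar X,\bar Y\rangle/d$ has mean $\rho$. By (11), its mean square is at most $(Cr/k)^r$.
- There are fewer than $4n^2$ entries between different samples. By (13), each has modulus at most $|t|^{2r}$, where $t$ is an average of $d$ independent uniform signs. Its mean square is at most $(Cr/k)^{2r}$.

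For a large enough $C$, it follows that $\mathbb E\|\Delta\|_F^2\le z+z^2$, where $z=n(Cr/k)^r$.

An estimator that succeeds with probability $2/3$ on $\mathcal P$ forces the left side of (14) to be at least $1/3$. Hence $z\ge1/10$. Using $\kappa-C\le r\le\kappa\le k$ and $\exp(\kappa)\le\alpha^{-C}$, we conclude that
$$n^*\ge\frac1{10}\Big(\frac k{Cr}\Big)^r\ge\Big(\frac\alpha k\Big)^C\Big(\frac k\kappa\Big)^\kappa .\qquad∎$$

## E Proof of Proposition 3

By Proposition 1, $\Gamma_{SS}$ is diagonal, with entries $1-\rho_e^2\ge3/4$. If $t$ is a pair inside one group, its feature is independent of $W$, so $\Gamma_{tS}=0$. If $t=(u,v)\notin S$ joins the two groups, (4) gives
$$\frac{\operatorname{Cov}(X_uY_v,W_e)}{1-\rho_e^2}=\sum_{T\ni e}c_T\,\rho_{T\setminus\{e\}} .$$
The sum of the moduli over $e$ is at most $\sum_{T\neq\emptyset}|c_T|\,|T|\,\rho^{|T|-1}$. This is at most $\eta$, because $j2^{1-j}\le1$ for every integer $j\ge1$. ∎

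## F Proof of Proposition 4

Marcus et al. (2015) show that repeated 2-lifts of $K_{3,3}$ give, for each $b=3\cdot2^i$, a 3-regular bipartite graph with $b$ vertices on each side and second eigenvalue at most $2\sqrt2$. By the spectral bound on cuts, any set of $j\le b$ vertices has at least $gj$ outgoing edges, where $g=(3-2\sqrt2)/2$. Take the largest such $b$ with $9b^2+1\le k$.

On this graph, consider the Ising model proportional to $\exp(J\sum_{u\sim v}x_uy_v)$, with $J=(\log16)/g$. The star–triangle identity states that
$$\cosh\big(J(x_1+x_2+x_3)\big)\propto\exp\big(J'(x_1x_2+x_1x_3+x_2x_3)\big),\qquad J'=\frac14\log\frac{\cosh3J}{\cosh J}.$$
Hence both marginals are pairwise. The log PR has at most $9b$ terms, with coefficients in $\{J,-J',-2J',-3J'\}$.

Take $b$ independent copies of the model. Let $M,M'\in\{\pm1\}^b$ record the majority sign of each copy on the $X$ side and on the $Y$ side, breaking ties by the first coordinate. By sign symmetry, $M$ is uniform.

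If $M_i\ne M'_i$, then both signs occur at least $b/2$ times in copy $i$, so at least $gb/2$ edges disagree. Comparing with the constant configuration shows that this event has probability at most $4^b\exp(-Jgb)=4^{-b}$.

Now add one pair $(X_0,Y_0)$, using independent signs $\zeta,\zeta'$ of mean $1/2$. Fill the remaining coordinates with independent uniform signs.

- Under $Q$, let $(X_0,Y_0)=(\zeta U,\zeta'U)$ for an independent uniform sign $U$. This adds one passage, with coefficient $\operatorname{artanh}(1/4)$.
- Under $P_F$, let $(X_0,Y_0)=(\zeta F(M),\zeta'F(M'))$ for a function $F:\{\pm1\}^b\to\{\pm1\}$. Each new variable is generated from its own group, so the PR is unchanged.

In both cases, the log-odds of a variable given the rest of its group have modulus at most $12J'+\log3$. All these distributions therefore lie in the stated class, for suitable absolute constants.

Choose $F$ uniformly at random. Suppose that $M=M'$ in every sample and that the $n$ values of $M$ are distinct. Then the values $F(M)$ are independent uniform signs, exactly as the values of $U$ are under $Q$. Consequently
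$$\mathrm{TV}\big(Q^{\otimes n},\mathbb E_FP_F^{\otimes n}\big)\le nb\,4^{-b}+n^22^{-b}.$$
For large $b$ and $n\le2^{b/2-1}$, this is less than $1/3$. Since $b$ is of order $\sqrt k$, the proposition follows. ∎
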